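# Plant-Sample Complexity of Policy-Gradient Training with an Inaccurate Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many plant episodes policy-gradient training needs when an inaccurate simulator is available. We use the model of Wang and Ren: partially observed nonlinear systems with additive Gaussian noise of known common covariance, a fixed shared estimator, and a squashed Gaussian actor with bounded mean and parameter derivatives. The horizon $H$ is finite, a bound $\kappa$ on the noise-weighted model error is known, and computation with the simulator, including exact expectations, is free. The goal is a policy with plant gradient of norm at most $\varepsilon$ and plant return no lower than the initial one. For fixed $H$, $\kappa$, and actor and reward constants, we show that $\varepsilon^{-2-o(1)}$ episodes collected before training suffice, uniformly in the state, observation and parameter dimensions. Variance-reduced methods have order $\varepsilon^{-3}$. Our constant is exponential in $H$, and we prove that this is unavoidable. For normalized single-input actors, $H\ge C$ and $CH\varepsilon\le\kappa\le1$, with $C$ universal, the minimax number of episodes is $\varepsilon^{-2+o(1)}$ when $H=o(\log(1/\varepsilon))$, and $\kappa\,\varepsilon^{-3+o(1)}$ when $C\log(1/\varepsilon)\le H\le\varepsilon^{-o(1)}$.

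## I. Introduction

Controllers are trained in simulation because experiments on the plant are expensive. Wang and Ren [1] showed that, under any fixed shared state estimator, the plant and simulator policy gradients differ by $O(\kappa)$, where $\kappa$ is the noise-weighted model error. Training in simulation alone therefore certifies a plant gradient of order $\kappa$, and going below that level requires plant data. The value of a simulator then depends on how much of this data it saves. We study that question for a plant about which only the bound $\kappa$ is known.

Real trials correct an inaccurate deterministic model in [2], simulated rollouts serve as control variates in [3], [4], and local maxima are found in [5] at a cost that depends on the complexity of a model class. With no restriction on the model class or parameter dimension, variance reduction reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-3})$ samples [6]–[8]. Matching lower bounds hold for stochastic gradient oracles [9] and for a black-box policy model that hides states and actions [8]. As noted in [8], they do not directly cover learners that observe trajectories, and the lower bound of [10] concerns the suboptimality gap. Reusing one sample for successive gradients is a problem of adaptive data analysis [11], whose cost in general grows polynomially with the number of queries [12], [13]. Under a density condition, [14] answers every query with order $\varepsilon^{-4}$ samples, up to logarithms. To our knowledge, no earlier result obtains a dimension-free exponent below three from a simulator of fixed accuracy, or determines how the saving depends on the horizon and the model error.

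Estimating one plant gradient already takes order $\varepsilon^{-2}$ episodes, so a method with exponent two must reuse the same episodes at almost every iteration. The iterates then depend on the data, and uniform convergence introduces the parameter dimension. Fitting a better model does not directly help, because the model error is an arbitrary measurable function. We instead use the simulator to measure how strongly the gradient estimators at different iterates are correlated. Components that recur often are few and can be estimated accurately. Components that recur rarely contribute little to the average error, which is the quantity that gradient ascent needs to control.

The paper has three results. First, given a known law that dominates the data law up to a constant, one sample of size $\tilde O(\varepsilon^{-2})$ answers arbitrarily many adaptive vector-valued mean queries of bounded second moment, with root-mean-square error $\varepsilon$. Second, at a fixed horizon and with exact simulator expectations, a simulator of any fixed finite error yields an $\varepsilon$-stationary plant policy, no worse than the initial one, from $\varepsilon^{-2-o(1)}$ offline episodes. Third, for the same task with $H\ge C$ and $CH\varepsilon\le\kappa\le1$, every learner needs $\varepsilon^{-2}\min\{e^{cH},\kappa/\varepsilon\}$ episodes in the worst case, up to powers of $H$. A warm start followed by variance reduction attains the second branch up to logarithms and powers of $H$. In this range, simulator accuracy does not affect the exponent at short horizons, whereas at long horizons the cost is proportional to the model error.

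## II. Problem Formulation

### A. Environments and actor

We use the model of [1]. For the plant $E=M$ and the simulator $E=\widehat M$,
$$x_{t+1}=f_E(x_t,u_t)+w_t,\qquad y_{t+1}=h_E(x_{t+1})+v_{t+1},\qquad m_{t+1}=F(m_t,u_t,y_{t+1}).$$
The noises $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R_v)$ are independent, with $Q,R_v\succ0$. The actor reads the estimate $s_t=\chi(m_t)$. An episode stops when $x_t$ leaves a gate $D_x$, which is tested before the measurement is drawn, or when $(x_t,m_t)$ leaves a live set. Rewards $r_t=r(x_t,u_t)\in[0,R]$ are collected until then. All maps and sets are Borel. The two environments share everything except $f_E$ and $h_E$, including the initial law.

**Assumption 1 (Model error).** For a known $\kappa\in(0,\infty)$,
$$\sup_{x\in D_x,\,u}\|f_M-f_{\widehat M}\|^2_{Q^{-1}}+\sup_{x\in D_x}\|h_M-h_{\widehat M}\|^2_{R_v^{-1}}\le\kappa^2 .$$

**Assumption 2 (Actor).** The action is $u_t=u_{\max}\odot\tanh z_t$, where $z_t$ has law $\pi_\theta(\cdot\mid s_t)=\mathcal N(\mu_\theta(s_t),\Sigma)$ with fixed $\Sigma=\operatorname{diag}(\sigma_j^2)\succ0$. The mean is Borel in $s$ and $C^2$ in $\theta\in\mathbb R^p$. For all $\theta,s,j$, it satisfies $|\mu_{\theta,j}|\le\bar\mu_j$, $\|\nabla_\theta\mu_{\theta,j}\|\le B_{1,j}$ and $\|\nabla_\theta^2\mu_{\theta,j}\|\le B_{2,j}$, with positive constants.

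For $\gamma\in(0,1)$ the objective is $J_E(\theta)=\mathbb E_E\sum_{t<H}\gamma^tr_t$. Let $S_t=\sum_{j\le t}\nabla_\theta\log\pi_\theta(z_j\mid s_j)$ and $\Upsilon_j=\nabla^2_\theta\log\pi_\theta(z_j\mid s_j)$, with terms after stopping set to zero. Put $G^2=\sum_jB_{1,j}^2/\sigma_j^2$ and $L_g=G^2+\sqrt{2/\pi}\sum_jB_{2,j}/\sigma_j$. By [1, Prop. 1 and Lemma 1], $J_E$ is $C^2$ and
$$\nabla J_E=\mathbb E_E\sum_{t<H}\gamma^tr_tS_t,\qquad \nabla^2J_E=\mathbb E_E\sum_{t<H}\gamma^tr_t\Big(S_tS_t^\top+\sum_{j\le t}\Upsilon_j\Big),\tag{1}$$
with $\mathbb E\|S_t\|^2\le(t+1)G^2$ and $\mathbb E\|\Upsilon_j\|\le L_g$. Hence $\nabla J_E$ is Lipschitz with constant $L:=RH^2(G^2+L_g)$.

### B. Solutions and plant episodes

An *instance* specifies an initial parameter $\theta_0$ and all of the above except $(f_M,h_M)$. The learner knows the instance and may compute with it at no cost. In each plant episode it chooses the actions and observes the estimates, measurements, rewards and stopping time. A parameter $\theta$ is an *$\varepsilon$-solution* if
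$$\|\nabla J_M(\theta)\|\le\varepsilon\qquad\text{and}\qquad J_M(\theta)\ge J_M(\theta_0).\tag{2}$$
The second condition excludes policies that become stationary by saturating the actor at a loss of return. Our upper bounds guarantee this condition, and our lower bound uses it.

An instance is *normalized* if it has one input and $R=\bar\mu=B_1=B_2=\sigma=1$. Its discount and other dimensions are arbitrary. Let $N(\varepsilon,\kappa,H)$ be the least $n$ such that every normalized instance admits a learner that uses $n$ episodes and, for every plant satisfying Assumption 1, returns an $\varepsilon$-solution with probability at least $9/10$. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

## III. Reusing One Sample for Many Gradients

In this section $\mathbb Q$ is a known law, and $\mathbb P\le\Lambda\mathbb Q$ is an unknown law with $\Lambda\ge1$ known. At each time $t=1,\dots,T$, a fixed measurable rule uses the earlier answers to select a query $\Gamma_t\in L^2(\mathbb Q;\mathbb R^p)$ with $\mathbb E_{\mathbb Q}\|\Gamma_t\|^2\le V$. We must answer with an estimate $\hat g_t$ of $\mathbb E_{\mathbb P}\Gamma_t$. Eigenvectors below are chosen by a fixed measurable rule.

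### A. Estimating coordinates as they arrive

The first lemma is a high-confidence form of the online filter of Kane, Diakonikolas, Xiao and Liu [16]. Filtering block means to obtain such confidence appears in [17], and the first step uses the barrier method of [18]. We prove the version that we need.

**Lemma 1 (Causal mean estimation).** *Let $d$ be a power of two and $K\ge d$. Let $X_1,\dots,X_K\in\mathbb R^d$ be i.i.d. with mean $a$ and covariance at most $\sigma_0^2I$, with $\sigma_0>0$ known. There is an estimator $\hat a$, whose $j$th coordinate depends only on the first $j$ coordinates of the data, such that $\|\hat a-a\|\le C\sigma_0\log(2d)$ with probability at least $1-e^{-K/200}$.*

*Proof.* Scale so that $\sigma_0=1$, and start with weights $w_k=1$. When coordinate $j$ arrives, consider the first $j$ coordinates. Let $Y$ be their weighted mean and $(\lambda,v)$ the top eigenpair of their weighted covariance. While $\lambda>640$, put $\tau_k=\langle v,X_k-Y\rangle^2$, multiply $w_k$ by $1-\tau_k/\max_{i:w_i>0}\tau_i$, and recompute. Each pass makes a weight zero, so the loop ends. Output $\hat a_j=Y_j$, or zero if no weight remains. For the analysis, translate so that $a=0$.

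*A good subset.* Let $Z_0=0$ and $b_k=80(d+k)$. We maintain $Z_k\prec b_kI$ and $\operatorname{tr}(b_kI-Z_k)^{-1}\le1/80$. With $B=(b_kI-Z_{k-1})^{-1}$, call $k$ good if
$$X_k^\top BX_k\le40\operatorname{tr}B\qquad\text{and}\qquad X_k^\top B^2X_k\le40\operatorname{tr}B^2 .$$
Set $Z_k=Z_{k-1}+X_kX_k^\top$ for good $k$, and $Z_k=Z_{k-1}$ otherwise. Since $40\operatorname{tr}B\le1/2$, we have $Z_k\prec b_kI$, and the Sherman–Morrison formula gives
$$\operatorname{tr}(b_kI-Z_k)^{-1}\le\operatorname{tr}B+80\operatorname{tr}B^2\le\operatorname{tr}(b_{k-1}I-Z_{k-1})^{-1}.$$
By Markov's inequality, each index is bad with conditional probability at most $1/20$. By Azuma–Hoeffding, at most $K/10$ indices are bad, except with probability $e^{-K/200}$. We work on this event. The good indices satisfy $\sum X_kX_k^\top\preceq160KI$.

*The filter.* We claim that each pass removes no more good weight than bad weight. If this has held so far, the total weight $W$ is at least $0.8K$, and the bad fraction $\alpha$ of it is at most $1/8$. Let $Y_g$ be the weighted mean of the good points. Splitting the variance between the two groups gives $(1-\alpha)\|Y_g-Y\|^2\le\alpha\lambda$. For $\lambda>640$, therefore,
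$$\frac1W\sum_{k\text{ good}}w_k\tau_k\le200+\frac\lambda8\le\frac\lambda2 .$$
As $W^{-1}\sum_kw_k\tau_k=\lambda$, the claim follows. After the last coordinate, $\|Y_g\|^2\le160/0.7$ and $\|Y_g-Y\|^2\le640/7$, so $\|Y\|\le C$.

*Earlier outputs.* Let $w^b$, $W_b$ and $Y^b\in\mathbb R^d$ be the weights, their sum and the weighted mean after coordinate $b$ is processed. For $b'>b$,
$$W_{b'}(Y^{b'}-Y^b)=-\sum_k(w^b_k-w^{b'}_k)(X_k-Y^b).$$
By Cauchy–Schwarz and the covariance bound at time $b$, the first $b$ coordinates of $Y^{b'}-Y^b$ have squared norm at most $1000(W_b-W_{b'})/K$. Put $j_r=2^r\lceil j/2^r\rceil$. Then
$$\hat a_j-Y^d_j=\sum_{0\le r<\log_2d}(Y^{j_r}-Y^{j_{r+1}})_j .$$
For fixed $r$, the distinct intervals $(j_r,j_{r+1}]$ are disjoint and $j\le j_r$. Thus the $r$th summand, as a vector indexed by $j$, has squared norm at most $1000$. Summing over $r$ completes the proof. ∎

### B. Splitting the queries by recurrence

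Define $A_t:L^2(\mathbb Q)\to\mathbb R^p$ by $A_t\varphi=\mathbb E_{\mathbb Q}[\Gamma_t\varphi]/\sqrt{TV}$, so that $\|A_t\|^2_{\rm HS}\le1/T$. Fix a power of two $d_*$ with $2\le d_*\le T$. We pass $A_t$ through levels $d=2,4,\dots,d_*$, each of which is an online principal-component step of the type introduced in [15]. Superscripts denote levels.

Level $d$ keeps a list of functions, initially empty, and an operator $Z^d$, initially zero. Let $\Pi^d_t$ project onto the span of the functions listed before time $t$. Set
$$A^2_t=A_t,\qquad A^{2d}_t=A^d_t(I-\Pi^d_t).\tag{3}$$
At time $t$, add $(A^{2d}_t)^*A^{2d}_t$ to $Z^d$. Then append to the list an orthonormal eigenbasis for the eigenvalues exceeding $1/d$, and replace those eigenvalues of $Z^d$ by zero. Write $\mathbf A^d\varphi=(A^d_t\varphi)_{t\le T}$.

**Lemma 2 (Level bounds).** *For every query sequence, the functions listed at level $d$ are orthonormal and fewer than $d$ in number. Moreover, $\|\mathbf A^d\|\le2/\sqrt d$ for $d=2,4,\dots,2d_*$.*

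*Proof.* By induction, $Z^d$ is positive semidefinite, vanishes on the listed functions, and has norm at most $1/d$ after each time step. The list is therefore orthonormal. Each added operator has norm at most $1/T\le1/d$, so every removed eigenvalue $\lambda_i$ lies in $(1/d,2/d]$. With $e_i$ the listed functions, at the end
$$(\mathbf A^{2d})^*\mathbf A^{2d}=Z^d+\sum_i\lambda_ie_ie_i^* .$$
The summands have orthogonal ranges, so $\|\mathbf A^{2d}\|^2\le2/d$. The trace is at most $\sum_t\|A_t\|^2_{\rm HS}\le1$, so fewer than $d$ functions are listed. Finally, $\|\mathbf A^2\|\le1$. ∎

Every listed function is a finite linear combination of coordinates of the queries. The construction thus needs only the matrices $\mathbb E_{\mathbb Q}[\Gamma_s\Gamma_t^\top]$, and each listed function can be evaluated on samples from $\mathbb P$.

### C. From level bounds to average accuracy

**Proposition 1 (Adaptive mean queries).** *Let $\eta,\delta\in(0,1/2]$ and $T\ge2\eta^{-2}$. In the setting of this section, there is a mechanism that uses at most $C\eta^{-2}\log(1/\eta)\log(1/(\eta\delta))$ i.i.d. samples from $\mathbb P$ and, with probability at least $1-\delta$, satisfies*
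$$\Big(\frac1T\sum_{t=1}^T\|\hat g_t-\mathbb E_{\mathbb P}\Gamma_t\|^2\Big)^{1/2}\le C\sqrt{V\Lambda}\;\eta\log^2(1/\eta).\tag{4}$$

*Proof.* Let $d_*$ be the least power of two that is at least $\eta^{-2}$. Give level $d$ its own batch, consisting of $K_d=\lceil Cd\log(1/(\eta\delta))\rceil$ blocks of $d_*/d$ samples. When the level lists a function $e_i$, pass its block means to the estimator of Lemma 1 as coordinate $i$, with $\sigma_0^2=\Lambda d\eta^2$. Round the output to the nearest point $\hat a^d_i$ of the grid
$$\mathcal G=\eta\sqrt\Lambda\,\mathbb Z\cap[-\sqrt\Lambda,\sqrt\Lambda].$$
With $\hat\rho^d=\sum_i\hat a^d_ie_i$, the answer is
$$\hat g_t=\sqrt{TV}\sum_dA^d_t\Pi^d_t\hat\rho^d .$$
This uses only coefficients obtained before time $t$.

*Coefficient errors.* Fix $d$ and condition on the other batches. For a string in $\mathcal G^d$, consider the run in which level $d$ reads its coefficients from that string. This run does not depend on batch $d$, so it determines fixed orthonormal functions $e_i$. Pad them with zeros to length $d$. For every unit vector $v$ we have $\mathbb E_{\mathbb P}(\sum_iv_ie_i)^2\le\Lambda$. Hence the block means have covariance at most $\Lambda(d/d_*)I\preceq\sigma_0^2I$, and Lemma 1 applies.

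There are at most $(3/\eta)^d$ strings, and $(3/\eta)^de^{-K_d/200}\le\delta/\log_2d_*$. Outside an event of this probability, the conclusion of Lemma 1 holds for all strings. This is the description-length argument of [11]. The actual run coincides with the run for its own string of coefficients, and by causality the padding does not affect those coefficients. The means $a^d_i=\mathbb E_{\mathbb P}e_i$ lie in $[-\sqrt\Lambda,\sqrt\Lambda]$, so rounding adds at most $\eta\sqrt\Lambda$ per coordinate. With probability at least $1-\delta$, all levels therefore satisfy
$$\|\hat a^d-a^d\|\le C\eta\sqrt{\Lambda d}\,\log(2d).\tag{5}$$

*Answer errors.* Let $\rho=d\mathbb P/d\mathbb Q$. Then $\|\rho\|^2\le\Lambda$ and $\mathbb E_{\mathbb P}\Gamma_t=\sqrt{TV}A_t\rho$. Let $\rho^d=\sum_ia^d_ie_i$, the projection of $\rho$ onto the final list at level $d$. Since $A^d_t\Pi^d_t=A^d_t-A^{2d}_t$ by (3),
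$$\frac{(\hat g_t-\mathbb E_{\mathbb P}\Gamma_t)_{t\le T}}{\sqrt{TV}}=\sum_d(\mathbf A^d-\mathbf A^{2d})(\hat\rho^d-\rho^d)-\mathbf A^{2d_*}\rho .$$
By Lemma 2, the right side has norm at most $\sum_d4d^{-1/2}\|\hat a^d-a^d\|+\sqrt{2\Lambda/d_*}$. Substituting (5) gives (4). ∎

Note that neither $T$ nor $p$ enters the sample size. Level $d$ releases about $d$ numbers, and the resulting error of order $\sqrt d$ is cancelled by the operator norm in Lemma 2. Without a reference law no such bound is possible, since $O(n^2)$ adaptive queries can force constant error on a constant fraction of the answers given from $n$ samples [12].

## IV. Finite-Budget Training Guarantees

### A. Training from offline episodes

Collect episodes under a fixed behavior actor with a positive latent density $b(z\mid s)$, recording only $(s_t,z_t,r_t)$ at live steps. Let $\mathbb P$ and $\mathbb Q$ be the laws of this record in the plant and the simulator. Define
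$$\Gamma_\theta=\sum_{t<H}\gamma^tr_tS_t\prod_{j\le t}\frac{\pi_\theta(z_j\mid s_j)}{b(z_j\mid s_j)} .$$
By (1), $\mathbb E_{\mathbb P}\Gamma_\theta=\nabla J_M(\theta)$. Let $V$ be a known bound on $\mathbb E\|\Gamma_\theta\|^2$ for all $\theta$ under both laws.

Such a bound is always available. For $b=\mathcal N(0,2\Sigma)$, each density ratio is at most $c_b=\prod_j\sqrt2\exp(\bar\mu_j^2/(2\sigma_j^2))$. A change of measure and Minkowski's inequality then allow
$$V=c_b^HR^2G^2H^3 .\tag{6}$$

**Lemma 3 (Domination by the simulator).** *Under Assumptions 1 and 2, for every $u\ge1$ there is a law $\mathbb P'$ within total variation distance $e^{-u}$ of $\mathbb P$ such that*
$$\mathbb P'\le\Lambda\mathbb Q,\qquad\Lambda=2\exp\big(H\kappa^2/2+\kappa\sqrt{2Hu}\big),$$
*and $\|\mathbb E_{\mathbb P'}\Gamma_\theta-\nabla J_M(\theta)\|\le2\sqrt{Ve^{-u}}$ for all $\theta$.*

*Proof.* Consider the full history, including states and measurements. The estimator, behavior actor and stopping rule are shared. Under the plant, the log-likelihood ratio is therefore $\sum_k(\Delta_k^\top\xi_k+\|\Delta_k\|^2/2)$, where the $\xi_k$ are the standardized Gaussian noises and the $\Delta_k$ are the predictable standardized model errors. Assumption 1 gives $\sum_k\|\Delta_k\|^2\le H\kappa^2$. By the exponential martingale bound, the ratio exceeds $\Lambda/2$ with probability $q\le e^{-u}$.

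Condition on the complementary event, and let $\mathbb P'$ be the resulting law of the record. As $q\le1/2$, both claims about $\mathbb P'$ follow. By Cauchy–Schwarz, the mean of $\Gamma_\theta$ changes by at most $\sqrt{qV}+q\sqrt{2V}\le2\sqrt{qV}$. ∎

*Algorithm 1.* Given $\eta$ and $\Lambda$, put $\varepsilon_0=\varepsilon/20$. Let $k_*$ be the least $k\ge0$ with $4\cdot2^k\varepsilon_0^2/L>RH$, and let $T=\max\{2^{k_*},\lceil2\eta^{-2}\rceil\}$. Starting from $\theta_0$, run phases $k=0,\dots,k_*$, each continuing from the end of the previous one.

- Phase $k$ takes $T$ steps $\theta\leftarrow\theta+\alpha_k\hat g$, with $\alpha_k=2^k/(LT)$.
- Here $\hat g$ answers the query $\Gamma_\theta$. Each phase uses a new copy of the mechanism of Proposition 1, on unused episodes, with $\delta=1/(100(k_*+1))$.
- Stop after the first phase in which the root mean square of $\|\hat g\|$ is at most $4\varepsilon_0$. If $k\ge1$, return a uniformly random query point of that phase. In all other cases return $\theta_0$.

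**Theorem 1 (Offline training).** *Under Assumptions 1 and 2, let $\ell=\log(e+(V+LRH)/\varepsilon^2)$. With the parameters chosen in the proof and exact simulator expectations, Algorithm 1 returns an $\varepsilon$-solution with probability at least $9/10$ from*
$$n\le C\Big(1+\frac V{\varepsilon^2}\Big)\,\ell^7\exp\big(CH\kappa^2+C\kappa\sqrt{H\ell}\big)\tag{7}$$
*plant episodes collected under the behavior actor.*

*Proof.* Let $u=C_1(\ell+H\kappa^2)$, take $\mathbb P'$ and $\Lambda$ from Lemma 3, and set
$$\eta=\frac{c_1\min\{1,\varepsilon_0/\sqrt V\}}{\sqrt\Lambda\,u^2}.$$
We choose $c_1$ small and then $C_1$ large. Since $\kappa\sqrt{2Hu}\le u\sqrt{2/C_1}$, we have $\log\Lambda\le u/10$ and $\log(1/\eta)\le u$. There are at most $C\ell$ phases, so $n\le C(1+V/\varepsilon^2)\Lambda u^7$, which implies (7). For large $C_1$ we also have $ne^{-u}\le1/100$ and $2\sqrt{Ve^{-u}}\le\varepsilon_0/2$.

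At a cost of $1/100$ in probability, we may thus suppose that the episodes are drawn from $\mathbb P'$. Apply Proposition 1 to each phase, conditionally on the earlier ones. The right side of (4) is at most $\varepsilon_0/2$. Write $g_t$ for the plant gradient at the $t$th query point. Except with probability $1/100$, every phase then satisfies
$$\frac1T\sum_t\|\hat g_t-g_t\|^2\le\varepsilon_0^2 .\tag{8}$$

Since $\alpha_k\le1/L$, a step changes $J_M$ by at least
$$\alpha_k\langle g_t,\hat g_t\rangle-\frac{\alpha_k}2\|\hat g_t\|^2=\frac{\alpha_k}2\big(\|g_t\|^2-\|\hat g_t-g_t\|^2\big).\tag{9}$$
If phase $k$ does not stop, the root mean square of $\|g_t\|$ exceeds $3\varepsilon_0$, so the phase gains at least $4\cdot2^k\varepsilon_0^2/L$. Because $0\le J_M\le RH$, some phase $k\le k_*$ stops. In that phase the root mean square of $\|g_t\|$ is at most $5\varepsilon_0$.

If $k=0$, all query points lie within $4\varepsilon_0/L$ of $\theta_0$, so $\|\nabla J_M(\theta_0)\|\le9\varepsilon_0$ and (2) holds. If $k\ge1$, then by (8) and (9) every query point has lost at most $2^k\varepsilon_0^2/(2L)$ since the start of the phase. The preceding phase gained more than this, so every query point has return at least $J_M(\theta_0)$. By Markov's inequality, the output has gradient norm at most $20\varepsilon_0$ with probability at least $15/16$. The three failure probabilities sum to less than $1/10$. ∎

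Note that $V/\varepsilon^2$ is the usual sample bound for estimating the gradient at one fixed parameter. For fixed $H$, $\kappa$, and actor and reward constants, the remaining factor in (7) is $\varepsilon^{-o(1)}$, and the smoothness $L$ enters only through $\ell$. Also note that the algorithm never uses the simulator gradient. It uses only the moments $\mathbb E_{\mathbb Q}[\Gamma_\theta\Gamma_{\theta'}^\top]$, so the guarantee holds even when the simulator gradient points against the plant gradient.

### B. Training at long horizons

The bound (6) is exponential in $H$. For polynomial dependence, we combine a simulator warm start with the normalized steps of [6] and the Hessian-based correction of [7].

**Proposition 2 (On-policy training).** *Under Assumptions 1 and 2, let $A=RH^3(1+G^2+L_g)$ and $\ell=\log(e+A(1+\kappa)/\varepsilon)$. Some learner returns an $\varepsilon$-solution with probability at least $9/10$ from at most*
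$$C\Big(1+\frac{RH^{3/2}\kappa}\varepsilon\Big)\frac{A^2\ell^3}{\varepsilon^2}$$
*plant episodes.*

*Proof.* By (1), $A$ bounds the gradient and Hessian of $J_M$, so we may assume $\varepsilon<A$. As in Lemma 3, the relative entropy between the two history laws under any $\theta$ is at most $H\kappa^2/2$. Pinsker's inequality gives $|J_M-J_{\widehat M}|\le\delta_0:=RH^{3/2}\kappa/2$. Choose $\theta'$ that maximizes $J_{\widehat M}$ to within $\delta_0$. Start at $\theta'$ if $J_{\widehat M}(\theta')\ge J_{\widehat M}(\theta_0)+2\delta_0$, and at $\theta_0$ otherwise. The starting plant return is at least $J_M(\theta_0)$ and at least $\sup J_M-5\delta_0$.

The two integrands in (1) are unbiased one-episode estimators. Gaussian moment bounds and Minkowski's inequality bound their $L^k$ norms by $CkA$ for all $k\ge1$. Replace each by zero when its norm exceeds $CA\ell$. With a sufficiently large constant, the bias is at most $\varepsilon/100$.

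Take steps of length $\varepsilon/(4A)$ along the current gradient estimate $\hat g$, and stop when $\|\hat g\|\le3\varepsilon/4$. At the start of each epoch of $\lceil A/\varepsilon\rceil$ steps, compute $\hat g$ from $\lceil C_2A^2\ell^3/\varepsilon^2\rceil$ new episodes. After a step, add to $\hat g$ the step vector multiplied by the average of $\lceil C_2A\ell^3/\varepsilon\rceil$ Hessian estimates, taken at independent uniform points of the segment.

Within an epoch, the error is a bias of at most $\varepsilon/50$ plus a martingale whose squared increment bounds sum to $v\le C\varepsilon^2/(C_2\ell)$. A Hilbert-space martingale with such bounds ever exceeds norm $a$ with probability at most $2e^{-a^2/(2v)}$ [19, Thm. 3.5]. Allow at most $2+40\delta_0/\varepsilon\le Ce^\ell$ epochs. For large $C_2$, the error stays below $\varepsilon/8$ throughout with probability at least $9/10$. Each step then gains at least
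$$\frac\varepsilon{4A}\Big(\frac{3\varepsilon}4-\frac\varepsilon8\Big)-\frac A2\Big(\frac\varepsilon{4A}\Big)^2=\frac{\varepsilon^2}{8A}.$$
The method therefore stops within the allowed epochs, at a point satisfying (2). Each epoch uses at most $CA^2\ell^3/\varepsilon^2$ episodes. ∎

## V. Lower Bound and Minimax Rate

We construct a plant on which the learner must discover a sequence of keys. Hidden paths are a standard device in lower bounds for local search [20], [21]. Here the actions of an episode spell out one key, and the plant responds with a weak signal about the next.

### A. An objective with hidden keys

A greedy choice and Hoeffding's inequality give, for every length $l$, at least $e^{l/50}$ words in $\{\pm1\}^l$ at pairwise Hamming distance greater than $2l/5$. Put $d=\lfloor H/4\rfloor$. Let $\mathcal K\subset\mathbb R^d$ consist of $\lceil e^{d/50}\rceil$ such words of length $d$, scaled to unit norm. Their pairwise distances exceed one.

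Fix an integer $T\ge1$, a number $\nu>0$, and keys $k_0,\dots,k_{T+1}\in\mathcal K$, of which $k_0$ and $k_{T+1}$ are public. Put $\Delta=328T\nu$. The parameter is $\theta=(\zeta,a_0,a_1)\in\mathbb R^{1+2d}$, and $a_j$ means $a_{j\bmod2}$. We use the following $C^2$ functions, whose first two derivatives have universal bounds.

- $\psi:\mathbb R\to[0,1]$ is supported in $[-3/4,3/4]$, has integer translates summing to one, and satisfies $0\le\psi'\le4$ on $[-1,0]$. Put $\psi_j=\psi(\zeta-j)$.
- $\beta:\mathbb R^d\to[0,1]$ is radial and nonincreasing. It equals one for $\|a\|\le1/8$, vanishes for $\|a\|\ge1/4$, and satisfies $\|\nabla\beta\|\ge1-\beta$ wherever $\beta\ge1/4$.
- $\omega:\mathbb R^d\to[0,1]$ is radial and nonincreasing. It equals one for $\|a\|\le2$ and vanishes for $\|a\|\ge3$.
- $\varrho(\zeta)=\zeta$ on $[-1,T]$, and $|\varrho|\le2T$ everywhere.

The first three can be built from the step $10x^3-15x^4+6x^5$ on $[0,1]$. Define
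$$U(\theta)=41\nu\varrho(\zeta)+\sum_{j=0}^T\psi_jU_j,\qquad U_j=\beta(a_j-k_j)\,\omega(a_{j+1})\Big[\Delta+\nu\langle k_{j+1},a_{j+1}\rangle-\frac\nu2\|a_{j+1}\|^2\Big].\tag{10}$$
At $\theta_0=(0,k_0,0)$ we have $U(\theta_0)=\Delta$.

**Lemma 4 (Solutions reveal the last key).** *If $U(\theta)\ge\Delta-\nu$ and $\|\nabla U(\theta)\|<\nu/32$, then $\|a_T-k_T\|\le1/4$.*

*Proof.* On the support of $\omega$, the bracket in (10) lies in $[\Delta-8\nu,\Delta+\nu]$. The first term of $U$ is at most $\Delta/4$. The assumption on $U(\theta)$ therefore gives
$$\sum_j\psi_j\,\beta(a_j-k_j)\,\omega(a_{j+1})\ge\tfrac12 .\tag{11}$$
In particular $-1<\zeta<T+1$. If $\zeta\ge T$, only $j=T$ contributes and the conclusion follows.

Suppose instead that $\zeta\in[j,j+1)$ with $-1\le j<T$, and put $U_{-1}=0$. Then
$$\partial_\zeta U=41\nu+\psi_{j+1}'(U_{j+1}-U_j).$$
This is less than $\nu$, so $U_j-U_{j+1}\ge10\nu$. Hence $U_j>0$, which forces $j\ge0$, $\|a_j\|\le5/4$ and $\omega(a_j)=1$. Write $\beta_+=\beta(a_{j+1}-k_{j+1})$. From $U_j\le\Delta+\nu$ and $U_{j+1}\ge\beta_+\Delta-8\nu$, we obtain
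$$\Delta(1-\beta_+)\ge\nu,\qquad\text{and thus}\qquad\|a_{j+1}-k_{j+1}\|>\tfrac18 .\tag{12}$$

Move $a_{j+1}$ toward $k_{j+1}$ at unit speed. The factor $\omega(a_{j+1})$ does not decrease, the bracket of $U_j$ increases at rate at least $\nu/8$, and $\beta_+$ increases at rate $\|\nabla\beta_+\|$. The derivative of $U$ is therefore at least
$$\frac\nu8\,\psi_j\,\beta(a_j-k_j)\,\omega(a_{j+1})+\frac\Delta2\,\psi_{j+1}\|\nabla\beta_+\| .$$
By (11), either the first term is at least $\nu/32$, or $\psi_{j+1}\beta_+\ge1/4$. In the latter case $\|\nabla\beta_+\|\ge1-\beta_+$, and (12) makes the second term at least $\nu/8$. Both cases contradict the gradient bound. ∎

### B. Realization by a scalar plant

Call $v=(j,k)\in\{0,\dots,T\}\times\mathcal K$ a *node*. Its $d+2$ features are $\psi_j\beta(a_j-k)\omega(a_{j+1})$ multiplied by $1$, by the coordinates of $a_{j+1}$, and by $\|a_{j+1}\|^2$. Their coefficients are $(\Delta,\nu k_{j+1},-\nu/2)$ if $k=k_j$, and zero otherwise. One extra node carries the feature $\varrho/(2T)$ with coefficient $\Delta/4$.

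Group the features by their type and the parity of $j$, keeping the extra feature separate. This gives $2d+5$ *channels* $i$, and
$$U=\sum_{i,v}\vartheta_{i,v}\phi_{i,v},\qquad|\vartheta_{i,v}|\le\Delta,$$
where absent features and their coefficients are zero. Only the coefficients depend on the hidden keys. With $\Phi$ the standard normal distribution function, put $\rho_{i,v}=\Phi^{-1}(1/2+\vartheta_{i,v})$. For $\Delta\le1/4$ we have $|\rho_{i,v}|\le4|\vartheta_{i,v}|$.

**Lemma 5 (Realization).** *Let $H\ge C$, $T\le|\mathcal K|$, $\Delta\le1/4$ and $\delta>0$. There is an instance with scalar state and measurement, independent of $k_1,\dots,k_T$, that is normalized except that $B_1,B_2\le C$. For each key sequence it admits a plant with model error at most $4\Delta$ and the following properties.*

1. *$J_M$ and its gradient are uniformly within $\delta$ of those of $\gamma^{H-1}/2+\lambda U$, where $\lambda\ge c\gamma^H/H$ does not depend on $\delta$.*
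2. *A plant transition from any state and action can be generated from at most one draw from one of the laws $\mathcal N(\rho_{i,v},1)$, together with randomness independent of the keys.*

*Proof.* For $H\ge C$ there are at most $e^{(H-2)/50}$ nodes. Assign them words $c_v\in\{\pm1\}^{H-2}$ at pairwise distance greater than $2(H-2)/5$. A string *decodes to* $v$ if it lies within distance $(H-2)/5$ of $c_v$. Within a channel, the supports of the features are separated by at least $1/2$ in $\zeta$ or in $a_j$. They therefore admit product cutoffs $\bar\phi_{i,v}\in[0,1]$ that have disjoint supports, equal one on the support of $\phi_{i,v}$, and have universally bounded first two derivatives. Absent features have zero cutoff.

*An automaton.* Start from a uniformly random channel $i$. During the first $H-2$ steps, append the sign of the action to the state. The actor's means at these steps are the coordinates of $\sum_v\bar\phi_{i,v}(\theta)c_v$. If the resulting string decodes to $v$, the next mean is $\Phi^{-1}(1/2+\phi_{i,v}(\theta)/40)$, and the next action $u$ produces a terminal signal with law $\mathcal N(\rho_{i,v}\operatorname{sign}u,1)$. If decoding fails, both means are zero. The only reward is the indicator that the signal is nonnegative, paid at time $H-1$. Since $|\phi_{i,v}|\le9$, all actor means lie in $[-1,1]$ and have universally bounded derivatives.

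Whenever $\phi_{i,v}(\theta)\ne0$, the transmitted mean is exactly $c_v$. Decoding to $v$ then has a probability $q_0$ that depends only on $H$. Markov's inequality gives $q_0\ge1-5\Phi(-1)\ge1/5$. Given this decoding, $\mathbb E\operatorname{sign}u=\phi_{i,v}/20$, so the expected reward is $1/2+\vartheta_{i,v}\phi_{i,v}/20$. The return is therefore
$$\frac{\gamma^{H-1}}2+\lambda U,\qquad\lambda=\frac{\gamma^{H-1}q_0}{20(2d+5)} .$$

*Embedding.* Represent the finitely many automaton states by widely spaced real numbers, with the terminal state the largest. Follow it by an absorbing state with no reward. Take $Q=R_v=1$, $h(x)=x$, $F(m,u,y)=y$, $\chi(m)=m$, $m_0=x_0$, and no stopping. The dynamics and actor round their inputs to the nearest representative and follow the automaton. On entering the terminal state, the plant adds $\rho_{i,v}\operatorname{sign}u$ to its representative, while the simulator adds nothing. The reward is the indicator that $x$ is at least the terminal representative. The model-error bound and property 2 follow.

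As the spacing grows, the probability of a rounding error within $H$ steps tends to zero, uniformly in $\theta$ and the keys. Couple the plant with the automaton until the first such error. Then (1), the bound on $\mathbb E\|S_t\|^2$ and Cauchy–Schwarz give uniform convergence of the return and its gradient. This proves property 1. ∎

### C. The cost of finding the keys

**Theorem 2 (Lower bound with a simulator).** *Let $\varepsilon'=H\gamma^{-H}\varepsilon$. If $H\ge C$ and $C\varepsilon'\le\kappa\le1$, there is a normalized instance with scalar state and measurement and $p\le H$ that has the following property. For every learner using at most*
$$\frac c{\varepsilon'^2}\min\Big\{e^{cH},\frac\kappa{\varepsilon'}\Big\}\tag{13}$$
*plant transitions, there is a plant satisfying Assumption 1 on which it returns an $\varepsilon$-solution with probability at most $1/10$. This holds even if the learner can observe and reset the physical state.*

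*Proof.* Put $\nu=C_1\varepsilon'$ and $T=\lfloor c_1\min\{|\mathcal K|^{1/3},\kappa/\nu\}\rfloor$. Choose $c_1$ small enough that
$$\Delta\le\kappa/200,\qquad328^2\,T^3\le|\mathcal K|/100 .\tag{14}$$
The hypotheses give $T\ge1$ when $C$ is large. Apply Lemma 5 with sufficiently small $\delta$, and rescale the parameter by a universal factor to normalize the actor. In the original coordinates, an $\varepsilon$-solution satisfies $U\ge\Delta-\nu$ and $\|\nabla U\|\le C\varepsilon/\lambda$. The latter is less than $\nu/32$ for large $C_1$. By Lemma 4, an $\varepsilon$-solution identifies $k_T$.

Draw $k_1,\dots,k_T$ independently and uniformly from $\mathcal K$, and put $v_j=(j,k_j)$. By property 2 of Lemma 5, it suffices to consider learners that adaptively query the laws $\mathcal N(\rho_{i,v},1)$. Let
$$m=\lfloor10^{-4}\nu^{-2}\rfloor,\qquad q=\lfloor10^{-4}\Delta^{-2}\rfloor .$$
Then $4\le q\le m/4$ and $m/q\le2(328T)^2$. Suppose the learner makes at most $Tm/4$ queries. Append $q$ queries to its guess of $v_T$. The total is at most $n:=\lfloor Tm/2\rfloor$.

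Set $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the time of the $q$th query to the set $\{v_j,\dots,v_T\}$, or infinity if there is none. These times are nondecreasing in $j$, and a correct guess implies $\tau_T\le n$. For $0\le j<T$, define
$$\mathcal E_j=\{\tau_{j+1}\le\min(\tau_j+m,\,n)\}.$$

Fix $j$ and consider a modified experiment. Set to zero all coefficients of $v_{j+1},\dots,v_T$, and also the coefficients $\nu k_{j+1}$ of $v_j$. The transcript is then independent of $k_{j+1},\dots,k_T$, so each query hits $\{v_{j+1},\dots,v_T\}$ with probability at most $1/|\mathcal K|$. By Markov's inequality and (14), $\mathcal E_j$ has probability at most $n/(q|\mathcal K|)\le1/100$ in this experiment.

Given the keys, $\mathcal E_j$ is determined at the stopping time $\min(\tau_{j+1},\tau_j+m,n)$. Up to that time there are at most $q$ queries to $\{v_{j+1},\dots,v_T\}$, where the means in the two experiments differ by at most $4\Delta$. There are at most $q+m$ queries to $v_j$, where they differ by at most $4\nu$. All other means agree. By the chain rule, the relative entropy of the stopped experiments is at most
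$$8q\Delta^2+8(q+m)\nu^2\le0.0024 .$$
Pinsker's inequality now gives $\Pr(\mathcal E_j)\le0.01+\sqrt{0.0012}\le1/20$ in the actual experiment.

If $\tau_T\le n$, fewer than $T/2$ of the increments $\tau_{j+1}-\tau_j$ exceed $m$, so at least $T/2$ of the events $\mathcal E_j$ occur. By Markov's inequality this has probability at most $1/10$. Some key sequence therefore has success probability at most $1/10$. Finally, $Tm/4$ is at least (13) for small $c$. ∎

**Corollary 1 (Minimax number of episodes).** *Let $H\ge C$, $CH\varepsilon\le\kappa\le1$ and $\ell=\log(1/\varepsilon)$. Then*
$$\frac c{H^4}\min\Big\{e^{cH},\frac\kappa\varepsilon\Big\}\;\le\;\varepsilon^2N(\varepsilon,\kappa,H)\;\le\;CH^8\ell^7\min\Big\{e^{C(H+\sqrt{H\ell})},\frac\kappa\varepsilon\Big\}.$$
*In particular, as $\varepsilon\to0$ within this range,*
$$N(\varepsilon,\kappa,H)=\begin{cases}\varepsilon^{-2+o(1)},&H=o(\log(1/\varepsilon)),\\[2pt]\kappa\,\varepsilon^{-3+o(1)},&C\log(1/\varepsilon)\le H\le\varepsilon^{-o(1)}.\end{cases}$$

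*Proof.* For the lower bound, take $\gamma=1-1/H$ in Theorem 2, so that $\varepsilon'\le4H\varepsilon$. An episode contains at most $H$ transitions. For the upper bound, normalized instances have $V\le e^{CH}$ by (6), and $A\le CH^3$. Since $H\le1/\varepsilon$, Theorem 1 and Proposition 2 give the two branches. The asymptotic statements follow by taking logarithms. ∎

Note that the restriction on small $\kappa$ is needed, up to powers of $H$. If $\kappa\le c\varepsilon/H^2$, then [1, Thm. 1] bounds the gradient discrepancy of a normalized instance by $\varepsilon/4$. Simulator gradient ascent with step $1/L$, stopped at gradient norm $\varepsilon/2$, then returns an $\varepsilon$-solution by (9) with no plant data.

## VI. Conclusion and Future Work

We have determined the exponent of the plant-sample complexity of reaching a stationary policy without loss of return, given a simulator of known accuracy, at both short and long horizons. At a fixed horizon, the simulator's second moments allow nearly as few episodes as one gradient estimate to support the whole training run. Once the horizon exceeds a multiple of $\log(1/\varepsilon)$, the worst-case cost in the range of Corollary 1 is $\kappa\varepsilon^{-3}$, up to logarithms and powers of $H$. The results count plant data only, concern stationarity rather than global optimality, and have not been evaluated numerically. Open questions include the exact exponent when $H$ is a small multiple of $\log(1/\varepsilon)$, the removal of the factor $\exp(C\kappa\sqrt{H\ell})$ from (7), and the number of simulator rollouts needed in place of exact expectations.
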